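\documentclass[11pt,a4paper]{article}

\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Ea}{\mathsf E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
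\DeclareMathOperator{\tr}{tr}

\title{Four-wise independence forces the Monte Carlo lower bound\\
for the star discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that four-wise independent sampling cannot improve on the Monte Carlo
order of the star discrepancy, either in the number of points or in the
dimension.  For all $N\ge d$ and $u\in(0,1)$, any $N$ four-wise independent
uniform points in $[0,1)^d$ satisfy $D_N^*\ge c(1-u)^7\sqrt{d/N}$ with
probability at least $u$, where $c>0$ is absolute.  This extends the order of
Doerr's lower bound for independent points, and shows that Suzuki's upper bound
under bounded independence is of the right order for every family to which it
applies.  Four cannot be replaced by three: for $N$ a power of two, random
digital nets are three-wise independent and have expected discrepancy
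$O_d((\log N)^d/N)$.  The proof tests the points against a random box whose law
depends on them and comes from a Gaussian mixture satisfying a dimension-free
Poincar\'e inequality.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Star discrepancy, inverse star discrepancy, four-wise independence, lower
bounds, cumulants, Poincar\'e inequality.

\noindent\textbf{2020 Mathematics Subject Classification.}
11K38, 65C05, 60E15.

\section{Introduction}

The star discrepancy of points $\bx_1,\ldots,\bx_N\in[0,1)^d$ is
\[
D_N^*=D_N^*(\bx_1,\ldots,\bx_N)
=\sup_{\bz\in[0,1]^d}
\left|\frac1N\sum_{n=1}^N\ind_{[\boldsymbol0,\bz)}(\bx_n)
-\prod_{j=1}^dz_j\right|,
\]
where $[\boldsymbol0,\bz)=\prod_j[0,z_j)$ is an anchored box.  It governs the
error of equal-weight cubature through the Koksma--Hlawka inequality.  When $d$
is fixed, it can be made as small as $O_d(N^{-1}(\log N)^{d-1})$; see
\cite{Nie92}.

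Let $n^*(d,\varepsilon)$ be the least $N$ for which $D_N^*\le\varepsilon$ is
attainable.  For small $\varepsilon$,
\[
d\varepsilon^{-1}\lesssim n^*(d,\varepsilon)\lesssim d\varepsilon^{-2},
\]
by Hinrichs~\cite{Hin04} and
Heinrich--Novak--Wasilkowski--Wo\'zniakowski~\cite{HNWW01}, respectively.
Dick~\cite{Dic26} showed that neither exponent on the right can be lowered in a
bound valid for all $d$ and $\varepsilon$.  The upper bound comes from
independent uniform points, whose discrepancy is $O(\sqrt{d/N})$, and
Doerr~\cite{Doe14} proved that this is their true order for $N\ge d$.

Suzuki~\cite{Suz26} recently obtained the upper bound $O(\sqrt{d/N})$ for all
$k$-wise independent uniform points with $k$ of order $d(1+\log(1+N/d))$.  This
class is large, and it contains highly structured point sets, such as the values
of a random polynomial over a finite field.  One may hope that a well-chosen
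member does better than independent sampling.  We ask how much independence a
random point set can have before it is forced to be as irregular as a Monte
Carlo sample.

Our main result is that four-wise independence already has this effect.  If
$N\ge d$ and $\bX_1,\ldots,\bX_N$ are four-wise independent and uniform on
$[0,1)^d$, then
\begin{equation}
\Prob\left[D_N^*(\bX_1,\ldots,\bX_N)\ge c(1-u)^7\sqrt{d/N}\right]\ge u
\qquad(0<u<1)
\label{eq:intro}
\end{equation}
with an absolute constant $c>0$; see Theorem~\ref{thm:main}.  Nothing else is
assumed about the joint law, and $N$ may be arbitrarily large compared with $d$.
Hence every family covered by Suzuki's theorem has discrepancy of exact order
$\sqrt{d/N}$ for $N\ge d$.  For small $\varepsilon$, every four-wise independent
uniform sampler needs $N\gtrsim d\varepsilon^{-2}$ points to reach discrepancy
$\varepsilon$ with fixed positive probability.  For three-wise independent
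points, \eqref{eq:intro} is false.

The content of \eqref{eq:intro} is the factor $\sqrt d$, since the bound
$cN^{-1/2}$ follows from the fourth moment method~\cite{Ber97}.  For independent
points, this factor is a large-deviation effect: a given box deviates by
$\sqrt{d/N}$ with probability exponentially small in $d$, and there are
exponentially many boxes.  Four moments of a box count do not guarantee such
deviations, and for another class of $2^d$ sets the factor does disappear
(Remark~\ref{rem:parity}).  Doerr builds a box one coordinate at a time,
conditioning on all $N$ points at every step.  This conditioning is also
unavailable under bounded independence.

We instead average the local discrepancy over a random box and expand the result
in the joint cumulants of its parameters.  The law of the box is fitted to the
points so that one term of the expansion has order $\sqrt{d/N}$.  A Poincar\'e
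inequality shows that each further cumulant in a product costs a factor
$\sqrt d$.  If all cumulants involve at least four coordinates, a fourth-moment
bound for an operator norm recovers exactly this factor.

Several ingredients have classical sources.  The test functions are averages of
Riesz products, which Hal\'asz~\cite{Hal81} used for discrepancy lower bounds.
Prescribing correlations through functions of Gaussian vectors is familiar from
Grothendieck's inequality~\cite{AN06}, and bounding a tensor by the operator
norm of a matrix rearrangement is standard in the refutation of random
constraint systems~\cite{AOW15}.  Lemma~\ref{lem:cumulant} combines Appell
polynomials~\cite{AT87} with an iterated Poincar\'e inequality, as
in~\cite{GS19}; for Gaussian functionals a similar estimate follows from the
approach of~\cite{NP10}.  Lemma~\ref{lem:poincare} is a two-scale argument in
the spirit of~\cite{GOVW09}.

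The closest earlier results are Doerr's theorem and its analogue for Latin
hypercube samples~\cite{DDG18}.  Each concerns one specific distribution, for
which it gives a failure probability exponentially small in $d$, a stronger tail
estimate than ours.  Bounds valid for all point sets, such as those of
\cite{Hin04,Dic26}, cannot give \eqref{eq:intro} for large $N$, because
low-discrepancy sets exist.  We are not aware of an earlier proof of the order
$\sqrt{d/N}$ for all $N\ge d$ from any fixed order of independence.

Section~\ref{sec:moments} contains the moment estimates and
Section~\ref{sec:box} constructs the law of the box.  Section~\ref{sec:lower}
proves the lower bound.  Section~\ref{sec:algebraic} treats the finite-field
construction and three-wise independence.

\section{Four-wise independence and a matrix moment estimate}
\label{sec:moments}

\begin{definition}
A family $\bX_1,\ldots,\bX_N$ consists of \emph{$k$-wise independent uniform
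points} if each $\bX_n$ is uniform on $[0,1)^d$ and any $k$ or fewer of them
are independent.
\end{definition}

Until Section~\ref{sec:algebraic}, we fix such a family with $k=4$.  The letters
$c,C$ denote positive absolute constants that may change from line to line.  For
a bounded measurable scalar- or matrix-valued function $Z$ on $[0,1)^d$, put
\[
\G Z=\frac1{\sqrt N}\sum_{n=1}^N\left(Z(\bX_n)-\int Z\right).
\]
For a matrix $M$, let $\|M\|_2$, $\|M\|_4$ and $\|M\|_{\op}$ be the $\ell_2$,$\ell_4$ and $\ell_\infty$ norms of its singular values.  Thus $\|M\|_2$ is the
Euclidean norm of the entries, and $\|M\|_{\op}\le\|M\|_4\le\|M\|_2$.  We write
$\bU,\bU'$ for two independent uniform points of the cube.

The next lemma is the only place where the independence assumption is used.

\begin{lemma}[Fourth moments of an empirical matrix]
\label{lem:moment}
Let $Z$ be matrix-valued and $M=\G Z$.  Let $\Omega$ be the event that some row
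or some column is nonzero in both $Z(\bU)$ and $Z(\bU')$, and put
\[
\alpha=\E\|Z(\bU)\|_2^4,
\qquad
\beta=\E\bigl[\|Z(\bU)\|_2^2\,\|Z(\bU')\|_2^2\,\ind_\Omega\bigr].
\]
Then
\begin{gather}
\E\|Z(\bU)\|_2^2-\sqrt\beta\le\E\|M\|_2^2\le\E\|Z(\bU)\|_2^2,
\label{eq:mean}\\
\Var\|M\|_2^2\le16\alpha/N+2\beta,
\label{eq:variance}\\
\E\|M\|_4^4\le16\alpha/N+3\beta.
\label{eq:schatten}
\end{gather}
\end{lemma}

\begin{proof}
Each moment expands into terms involving at most four points, so we may compute
as if the points were independent.  Abbreviate $Z=Z(\bU)$, $Z'=Z(\bU')$,
$Y=Z-\E Z$ and $Y'=Z'-\E Z$.  Note that $\E\|Y\|_2^4\le16\alpha$.  Outside
$\Omega$, all of $\langle Z,Z'\rangle$, $Z^\top Z'$ and $ZZ'^\top$ vanish.  Each
therefore has mean square norm at most $\beta$.

We have $\E\|M\|_2^2=\E\|Z\|_2^2-\|\E Z\|_2^2$ and
$\|\E Z\|_2^2=\E\langle Z,Z'\rangle\le\sqrt\beta$, which gives \eqref{eq:mean}.

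Centering decreases a second-moment matrix in the positive semidefinite order,
and hence decreases its Euclidean norm.  Consequently,
\[
\E\langle Y,Y'\rangle^2\le\E\langle Z,Z'\rangle^2\le\beta,
\qquad
\|\E YY^\top\|_2^2\le\|\E ZZ^\top\|_2^2=\E\|Z^\top Z'\|_2^2\le\beta,
\]
and likewise $\|\E Y^\top Y\|_2^2\le\beta$.  With $Y_n=Z(\bX_n)-\E Z$, the
summands in
\[
N\|M\|_2^2=\sum_n\|Y_n\|_2^2+2\sum_{n<n'}\langle Y_n,Y_{n'}\rangle
\]
are uncorrelated.  This gives \eqref{eq:variance}.  Finally,
\[
\E\tr(MM^\top)^2
=\frac{\E\|Y\|_4^4}N
+\frac{N-1}N\Bigl(\|\E YY^\top\|_2^2+\|\E Y^\top Y\|_2^2
+\E\tr(YY'^\top)^2\Bigr),
\]
and $\E\tr(YY'^\top)^2\le\E\|YY'^\top\|_2^2=\|\E Y^\top Y\|_2^2$.  This proves
\eqref{eq:schatten}.
\end{proof}

\section{A Gaussian mixture with small cumulants}
\label{sec:box}

The points play no role in this section.  We write $\Ea$ for expectation over
the auxiliary variables introduced here.  Fix $m\ge2$ and split
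$I=\{1,\ldots,4m\}$ into groups $I_1,\ldots,I_4$ of size $m$.

Let $\Theta$ be a random vector in $[-1,1]^I$.  For $S\subseteq I$, write
$\Theta^S=\prod_{j\in S}\Theta_j$ and
$\partial^S=\prod_{j\in S}\partial/\partial\zeta_j$.  Put
$\Lambda(\zeta)=\log\Ea e^{\langle\zeta,\Theta\rangle}$.  The joint cumulant of
the coordinates in a nonempty set $B$ is $\kappa(B)=\partial^B\Lambda(0)$, and
\begin{equation}
\Ea\Theta^S=\sum_{\pi}\prod_{B\in\pi}\kappa(B),
\label{eq:moment-cumulant}
\end{equation}
where $\pi$ runs over the partitions of $S$ into nonempty blocks.

\begin{definition}
The vector $\Theta$ is \emph{admissible of order $p$} if $\Ea\Theta^S=0$
whenever $1\le|S|<p$, and
\begin{equation}
\sum_{|B|=s}\kappa(B)^2\le m\,16^s\,s!
\qquad(s\ge1).
\label{eq:cumulant}
\end{equation}
\end{definition}

The first condition implies that $\kappa(B)=0$ for $|B|<p$.  The second follows
from a Poincar\'e inequality.

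\begin{lemma}[Cumulant bound]
\label{lem:cumulant}
If $\Var Q(\Theta)\le16\,\Ea|\nabla Q(\Theta)|^2$ for every polynomial $Q$, then
\eqref{eq:cumulant} holds.
\end{lemma}

\begin{proof}
Define the polynomials
$Q_B(\theta)=\partial^Be^{\langle\zeta,\theta\rangle-\Lambda(\zeta)}
\big|_{\zeta=0}$.  The generating function shows that $Q_\emptyset=1$, that
$\Ea Q_B(\Theta)=0$ for $B\ne\emptyset$, and that
\[
\frac{\partial Q_B}{\partial\theta_j}=\ind_{\{j\in B\}}Q_{B\setminus\{j\}},
\qquad
\Ea[\Theta_jQ_B(\Theta)]=\kappa(B\cup\{j\})\quad\text{if }j\notin B.
\]
For $s\ge1$ and real coefficients $x_B$, the hypothesis gives
\[
\Ea\Bigl(\sum_{|B|=s}x_BQ_B(\Theta)\Bigr)^2
\le16\sum_{j\in I}
\Ea\Bigl(\sum_{|B|=s,\ B\ni j}x_BQ_{B\setminus\{j\}}(\Theta)\Bigr)^2.
\]
By induction on $s$, the left side is at most $16^ss!\sum_Bx_B^2$.  Now fix $j$
and use this bound in degree $s-1$, with coefficients supported on sets that
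avoid $j$.  Since $|\Theta_j|\le1$, the Cauchy--Schwarz inequality and duality
yield
\[
\sum_{|B|=s,\ B\ni j}\kappa(B)^2\le16^{s-1}(s-1)!.
\]
Summing over the $4m$ values of $j$ proves the claim.
\end{proof}

We use the following family of laws.  Let $\gamma$ be a standard Gaussian vector
indexed by $I_3\cup I_4$.  Let $\Gamma$ map $\R^{I_3\cup I_4}$ to matrices
indexed by $I_1\times I_2$, with
\begin{equation}
\|\Gamma(\gamma)\|_{\op}\le\tfrac12,
\qquad
\|\Gamma(\gamma)-\Gamma(\gamma')\|_2\le|\gamma-\gamma'|.
\label{eq:Gamma}
\end{equation}
Given $\gamma$, let $g$ be the centered Gaussian vector indexed by $I_1\cup I_2$
with covariance
\[
\Sigma(\gamma)=
\begin{pmatrix}\mathrm{Id}&\Gamma(\gamma)\\
\Gamma(\gamma)^\top&\mathrm{Id}\end{pmatrix}.
\]
Finally, put $\Theta=\sin(g,\gamma)$, where the sine acts on each coordinate.

\begin{lemma}[Poincar\'e inequality for the mixture]
\label{lem:poincare}
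Under \eqref{eq:Gamma}, the vector $\Theta$ satisfies the hypothesis of
Lemma~\ref{lem:cumulant}.
\end{lemma}

\begin{proof}
Put $F(g,\gamma)=Q(\sin(g,\gamma))$, so that
$|\nabla F|\le|\nabla Q(\Theta)|$.  The spectrum of $\Sigma$ lies in
$[1/2,3/2]$.  The Gaussian Poincar\'e inequality \cite[Theorem~3.20]{BLM13}
therefore gives
\[
\Var(F\mid\gamma)\le\tfrac32\,\Ea\bigl[|\nabla_gF|^2\mid\gamma\bigr].
\]

The function $\bar F(\gamma)=\Ea[F\mid\gamma]$ is Lipschitz.  It is
differentiable wherever $\Gamma$ is, hence almost everywhere.  At such a point,
for a unit vector $e$,
\[
\partial_e\bar F=\Ea[\partial_eF\mid\gamma]+\Cov(F,\psi_e\mid\gamma),
\]
where $\psi_e$ is the derivative in direction $e$ of the logarithm of the
conditional density of $g$:
\[
\psi_e=\tfrac12\bigl(g^\top\Sigma^{-1}(\partial_e\Sigma)\Sigma^{-1}g
-\tr(\Sigma^{-1}\partial_e\Sigma)\bigr).
\]
Since $\|\partial_e\Sigma\|_2^2\le2$, we have
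$\Var(\psi_e\mid\gamma)
=\frac12\|\Sigma^{-1/2}(\partial_e\Sigma)\Sigma^{-1/2}\|_2^2\le4$.  Hence
\[
|\nabla\bar F|^2
\le2\,\Ea\bigl[|\nabla_\gamma F|^2\mid\gamma\bigr]+8\Var(F\mid\gamma).
\]
Applying the Gaussian Poincar\'e inequality to $\bar F$, we conclude that
\[
\Var F=\Ea\Var(F\mid\gamma)+\Var\bar F
\le\tfrac{27}2\,\Ea|\nabla_gF|^2+2\,\Ea|\nabla_\gamma F|^2.
\qedhere
\]
\end{proof}

We now fit $\Gamma$ to a given tensor.  Let $y$ and $w$ be the restrictions of
$\sin\gamma$ to $I_3$ and $I_4$.  Their entries are independent and centered,
with variance $v=(1-e^{-2})/2>2/5$.  For $p\in\{2,4\}$, a \emph{transversal} is
a $p$-element set that meets each of $I_1,\ldots,I_p$.  We regard an array
$T=(T_S)$ indexed by the transversals as a matrix.  For $p=2$, its rows and
columns are indexed by $I_1$ and $I_2$.  For $p=4$, they are indexed by
$I_1\times I_2$ and $I_3\times I_4$.  Define an $I_1\times I_2$ matrix $A_T$ by
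\[
A_T=T\quad(p=2),
\qquad
(A_T)_{ij}=\sum_{a\in I_3,\ b\in I_4}T_{\{i,j,a,b\}}\,y_aw_b\quad(p=4).
\]

\begin{proposition}[Fitting the mixture]
\label{prop:fit}
Let $p\in\{2,4\}$ and $K\ge1$, and suppose that
\begin{equation}
\|T\|_2=1,
\qquad
\|T\|_4^4\le Km^{-p/2},
\qquad
\Ea\|A_T\|_4^4\le K/m.
\label{eq:flat}
\end{equation}
Then there are admissible vectors $\Theta_+,\Theta_-$ of order $p$ such that
$\Ea\Theta_+^S=\Ea\Theta_-^S$ for every $p$-element set $S$ that is not a
transversal, and
\[
\sum_{S\text{ transversal}}T_S\bigl(\Ea\Theta_+^S-\Ea\Theta_-^S\bigr)
\ge c\sqrt{m/K}.
\]
\end{proposition}

\begin{proof}
Let $\Pi_t$ replace each singular value of a matrix by its minimum with $t$.
This is the Euclidean projection onto the convex set $\{\|M\|_{\op}\le t\}$, so
it is odd and $1$-Lipschitz.  Moreover,
$\|M-\Pi_tM\|_2^2\le t^{-2}\|M\|_4^4$.  Put $\tau=20\sqrt K$.  Let $T'=T$ if
$p=2$ and $T'=\Pi_{\tau/m}T$ if $p=4$, and set
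\[
W=\Pi_{\tau/\sqrt m}\,A_{T'},
\qquad
\Gamma=\frac{\sqrt m}{2\tau}\,W.
\]
Then $\|\Gamma\|_{\op}\le1/2$.  For $p=2$ the map $\Gamma$ is constant.  For
$p=4$, the bounds $|y|,|w|\le\sqrt m$ give
\[
\|\Gamma(\gamma)-\Gamma(\gamma')\|_2
\le\frac{\sqrt m}{2\tau}\cdot\frac\tau m\,|y\otimes w-y'\otimes w'|
\le\frac{|y-y'|+|w-w'|}2\le|\gamma-\gamma'|.
\]
Thus \eqref{eq:Gamma} holds.  Let $\Theta_+$ be the resulting vector, and obtain
$\Theta_-$ by changing the signs of its coordinates in $I_1$.  Both satisfy
\eqref{eq:cumulant} by Lemmas~\ref{lem:cumulant} and~\ref{lem:poincare}.

We next examine the moments of low order.  The coordinates of $\Theta_+$ outside
$I_1$ are independent and centered, and so are those outside $I_2$.  A nonempty
set $S$ with $\Ea\Theta_+^S\ne0$ therefore meets both $I_1$ and $I_2$.  For
$p=2$, this gives the assertions about admissibility and non-transversals.

For $p=4$, the map $\Gamma$ is odd in $y$ and odd in $w$.  The law of $\Theta_+$
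is thus invariant under a simultaneous change of sign on any two groups, so the
four numbers $|S\cap I_i|$ must also have the same parity.  It follows that
$|S|\ge4$, with equality only for the patterns $(1,1,1,1)$ and $(2,2,0,0)$.
Moments with the second pattern are the same for $\Theta_+$ and $\Theta_-$.

It remains to prove the lower bound.  Put
$\sigma=(\Ea\|A_T\|_2^2)^{1/2}$, which is $1$ for $p=2$ and $v$ for $p=4$.  We
have
\[
\|W-A_T\|_2\le\|A_{T'}-A_T\|_2+\|\Pi_{\tau/\sqrt m}A_T-A_T\|_2,
\qquad
\Ea\|A_{T'}-A_T\|_2^2\le\|T'-T\|_2^2.
\]
Hence \eqref{eq:flat} gives
$(\Ea\|W-A_T\|_2^2)^{1/2}\le2\sqrt K/\tau\le\sigma/4$.  For $i\in I_1$ and
$j\in I_2$,
\[
\Ea[\sin g_i\sin g_j\mid\gamma]=e^{-1}\sinh\Gamma_{ij},
\]
and $|\sinh t-t|\le|t|/20$ for $|t|\le1/2$.  The sum in the statement therefore
equals
\[
\frac2e\,\Ea\sum_{i,j}(A_T)_{ij}\sinh\Gamma_{ij}
\ge\frac{\sqrt m}{e\tau}\,
\Ea\Bigl[\langle A_T,W\rangle-\tfrac1{20}\|A_T\|_2\|W\|_2\Bigr]
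\ge\frac{\sqrt m}{e\tau}\Bigl(\frac34-\frac1{16}\Bigr)\sigma^2.
\qedhere
\]
\end{proof}

\section{The lower bound}
\label{sec:lower}

Suppose that $m\ge2$ and $4m\le d\le N$, and put
\begin{equation}
p=2\quad\text{if }N<m^2,
\qquad
p=4\quad\text{if }N\ge m^2.
\label{eq:p}
\end{equation}
For $\bx\in[0,1)^d$ and $S\subseteq I$, define
\[
V=V(\bx)=\{j\in I:x_j\ge1-1/m\},
\qquad
f(S)=\G\bigl[2^{-|V|}\ind_{\{S\subseteq V\}}\bigr].
\]
Given $\theta\in[-1,1]^I$, choose a corner $\bz$ with independent coordinates as
follows.  For $j\in I$, let $z_j=1$ with probability $(1+\theta_j)/2$ and
$z_j=1-1/m$ otherwise.  For $j\notin I$, let $z_j=1$.  The probability that
$\bx\in[\boldsymbol0,\bz)$ is $2^{-|V|}\sum_{S\subseteq V}\theta^S$.  Thus
$\sum_Sf(S)\theta^S$ is an average of numbers $\G\ind_{[\boldsymbol0,\bz)}$,
each of modulus at most $\sqrt ND_N^*$.

For a random vector $\Theta$ in $[-1,1]^I$, put
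$\Phi_\nu(\Theta)=\sum_{|S|=\nu}f(S)\,\Ea\Theta^S$.  Taking $\theta=t\Theta$ and
averaging gives the deterministic inequality
\begin{equation}
\Bigl|\sum_{\nu\ge0}t^\nu\Phi_\nu(\Theta)\Bigr|\le\sqrt N\,D_N^*
\qquad(0\le t\le1).
\label{eq:test}
\end{equation}
The law of $\Theta$ will depend on the points, so we need to bound the
coefficients for all admissible laws at once.

\begin{proposition}[Uniform coefficient bound]
\label{prop:coefficients}
There is a function $R\ge0$ of the points, with $\E R\le1$, such that almost
surely
\[
|\Phi_\nu(\Theta)|\le R\,C^\nu\sqrt m
\]
for all $\nu\ge1$ and all admissible $\Theta$ of order $p$.
\end{proposition}

\begin{proof}
For $1\le\ell\le4m$, let $E_\ell=\{\bx:|V(\bx)|=\ell\}$ and
$\rho_\ell=\ell/(4m)$.  The volume $P_\ell$ of $E_\ell$ is at most
$4^\ell/\ell!$.  Given $\bU\in E_\ell$, the set $V(\bU)$ is a uniform
$\ell$-element subset of $I$.  It therefore contains a prescribed $s$-element
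set with probability at most $\rho_\ell^s$.

For $a,b\ge0$ with $a+b\le\ell$, let $M_{\ell,a,b}$ be the matrix with entries
\[
M_{\ell,a,b}(S,S')
=\ind_{\{S\cap S'=\emptyset\}}\,
\G\bigl[\ind_{E_\ell}\ind_{\{S\cup S'\subseteq V\}}\bigr],
\qquad|S|=a,\quad|S'|=b.
\]
With the convention $0/0=0$, put
\[
R=\sum_{\ell=1}^{4m}8^{-\ell}\sum_{a+b\le\ell}
\frac{\|M_{\ell,a,b}\|_{\op}}{\E\|M_{\ell,a,b}\|_{\op}}.
\]
The inner sum has at most $4^\ell$ terms, so $\E R\le1$.

\smallskip
\emph{Step 1: a truncated cumulant expansion.}
If $p=2$, put $r_\ell=1$.  If $p=4$, let $r_\ell$ be the least integer $r\ge1$
with $NP_\ell<\rho_\ell^{-2r}$, and let $r_\ell=\infty$ if there is none.  Define
\[
H_{r,s}(V)=\frac1{r!}\sum_{B_1,\ldots,B_r}\ \prod_{i=1}^r\kappa(B_i),
\]
where the sum is over ordered families of disjoint nonempty subsets of $V$ of
total size $s$.  Let $H_{r,s}^+$ be the same expression with $|\kappa|$ in place
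of $\kappa$.  Only blocks with $|B_i|\ge p$ contribute.  We claim that, for
$|V|=\ell\ge\nu$,
\begin{equation}
\Bigl|\sum_{S\subseteq V,\ |S|=\nu}\Ea\Theta^S
-\sum_{1\le r<r_\ell}H_{r,\nu}(V)\Bigr|
\le2^\ell\sum_{s\le\nu}H_{r_\ell,s}^+(V),
\label{eq:truncated}
\end{equation}
where the right side is zero if $r_\ell=\infty$.

By \eqref{eq:moment-cumulant}, the difference on the left collects the
partitions with at least $r_\ell$ blocks.  For each $S$, order the blocks by
their least elements and group the partitions by their first $r_\ell$ blocks.
The later blocks form an arbitrary partition of the rest of $S$.  Their total
contribution is thus a moment of $\Theta$, of modulus at most one.  A given
unordered family of first blocks occurs at most once for each $S$, and there are
at most $2^\ell$ sets $S$.  This proves \eqref{eq:truncated}.

If $|\varphi|\le\varphi^+$, then
$|\G\varphi|\le\G\varphi^++2\sqrt N\int\varphi^+$.  Consequently,
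\begin{equation}
|\Phi_\nu(\Theta)|\le\sum_{\ell\ge\nu}\Biggl(
\sum_{1\le r<r_\ell}\bigl|\G[\ind_{E_\ell}H_{r,\nu}]\bigr|
+\sum_{s\le\nu}\Bigl(\bigl|\G[\ind_{E_\ell}H^+_{r_\ell,s}]\bigr|
+2\sqrt N\int_{E_\ell}H^+_{r_\ell,s}\Bigr)\Biggr).
\label{eq:three-terms}
\end{equation}
We bound each term by a multiple of
\begin{equation}
\omega_{\ell,r,s}
:=\sqrt{P_\ell\,s!}\;\frac{m^{r/2}}{r!}\,\rho_\ell^{(r-1)/2}
\le e^\ell\sqrt{mP_\ell\,s!},
\label{eq:omega}
\end{equation}
where the inequality uses $\ell^{(r-1)/2}/r!\le e^\ell$.

\smallskip
\emph{Step 2: the empirical terms.}
Let $1\le r\le r_\ell$ and $s\le\ell$.  Fix block sizes $s_1,\ldots,s_r\ge p$
with sum $s$; there are at most $2^s$ choices.  Put $r'=\lceil r/2\rceil$,
$a=s_1+\cdots+s_{r'}$ and $b=s-a$.  For $|S|=a$, let $\phi(S)$ be the sum of
$\prod_{i\le r'}\kappa(B_i)$ over the ordered partitions of $S$ into blocks of
sizes $s_1,\ldots,s_{r'}$.  By the Cauchy--Schwarz inequality and
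\eqref{eq:cumulant},
\[
|\phi|^2\le\frac{a!}{s_1!\cdots s_{r'}!}\prod_{i\le r'}m\,16^{s_i}s_i!
=a!\,16^am^{r'}.
\]
Define $\phi'$ on the $b$-element sets in the same way from the remaining
blocks, with $\phi'(\emptyset)=1$ if $r=1$.  These block sizes contribute
$\phi^\top M_{\ell,a,b}\,\phi'/r!$ to $\G[\ind_{E_\ell}H_{r,s}]$, and
$|\phi||\phi'|\le4^s\sqrt{s!}\,m^{r/2}$.  We claim that
\begin{equation}
\E\|M_{\ell,a,b}\|_{\op}\le C^\ell\sqrt{P_\ell}\,\rho_\ell^{(r-1)/2}.
\label{eq:operator}
\end{equation}

Write $M_{\ell,a,b}=\G Z$, where $Z$ is a zero-one matrix with
$\|Z\|_2^2\le3^\ell\ind_{E_\ell}$.  For $r=1$, the claim follows from
\eqref{eq:mean}.  If $r\ge2$, then $p=4$, and so
\[
\min\{a,b\}\ge4\lfloor r/2\rfloor\ge h:=2(r-1).
\]
The event $\Omega$ of Lemma~\ref{lem:moment} now forces
$|V(\bU)\cap V(\bU')|\ge h$.  Given $\bU,\bU'\in E_\ell$, this has probability
at most $2^\ell\rho_\ell^h$.  Moreover, $NP_\ell\ge\rho_\ell^{-h}$ because
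$1\le r-1<r_\ell$.  Thus \eqref{eq:schatten} gives
\[
\E\|M_{\ell,a,b}\|_4^4
\le9^\ell\Bigl(\frac{16P_\ell}N+3\cdot2^\ell P_\ell^2\rho_\ell^h\Bigr)
\le C^\ell P_\ell^2\rho_\ell^h,
\]
which proves \eqref{eq:operator}.  Since
$\|M_{\ell,a,b}\|_{\op}\le8^\ell R\,\E\|M_{\ell,a,b}\|_{\op}$, we obtain
\[
\bigl|\G[\ind_{E_\ell}H_{r,s}]\bigr|\le R\,C^\ell\omega_{\ell,r,s}.
\]
The same proof applies to $H_{r,s}^+$.

\smallskip
\emph{Step 3: the integrals.}
Let $r=r_\ell<\infty$ and $pr\le s\le\ell$.  By \eqref{eq:cumulant} and the
Cauchy--Schwarz inequality,
$\sum_{|B|=s_i}|\kappa(B)|\le\sqrt m\,4^{s_i}(4m)^{s_i/2}$.  Hence
\[
\int_{E_\ell}H^+_{r,s}
\le P_\ell\,\rho_\ell^s\,\frac{8^sm^{r/2}}{r!}(4m)^{s/2}
=P_\ell\,\frac{8^sm^{r/2}}{r!}\,\ell^{s/2}\rho_\ell^{s/2}.
\]
Here $\ell^s\le e^\ell s!$, and $s\ge pr\ge3r-1$ for both values of $p$.  We also
have $\sqrt{NP_\ell}\le\ell\rho_\ell^{-r}$.  For $p=4$ this follows from the
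choice of $r_\ell$, and for $p=2$ from $N<m^2$.  Combining these facts gives
\[
\sqrt N\int_{E_\ell}H^+_{r,s}\le C^\ell\omega_{\ell,r,s}.
\]

\smallskip
\emph{Step 4: summation.}
For each $\ell$, at most $3\ell$ terms in \eqref{eq:three-terms} are nonzero, and
they all have $s\le\nu$.  Since $P_\ell\,\nu!\le4^\ell/(\ell-\nu)!$, the estimate
\eqref{eq:omega} yields
\[
|\Phi_\nu(\Theta)|
\le(R+1)\sqrt m\sum_{\ell\ge\nu}\frac{C^\ell}{\sqrt{(\ell-\nu)!}}
\le(R+1)\,C^\nu\sqrt m.
\]
Replacing $R$ by $(R+1)/2$ and enlarging $C$ completes the proof.
\end{proof}

\begin{theorem}[Lower bound under four-wise independence]
\label{thm:main}
There is an absolute constant $c_0\in(0,1]$ with the following property.  Let
$d,N\ge1$ and $u\in(0,1)$.  If $\bX_1,\ldots,\bX_N$ are four-wise independent
uniform points in $[0,1)^d$, then
\[
\Prob\left[D_N^*(\bX_1,\ldots,\bX_N)
\ge c_0(1-u)^7\min\Bigl\{1,\sqrt{d/N}\Bigr\}\right]\ge u.
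\]
In particular, $\E D_N^*\ge2^{-8}c_0\sqrt{d/N}$ for $N\ge d$.
\end{theorem}

\begin{proof}
Deleting coordinates does not increase the star discrepancy, so we may assume
that $d\le N$.  Put $\delta=1-u$, and let $C_0$ be a large absolute constant.

First suppose that $d<C_0/\delta$.  Put $J=\lceil288/\delta\rceil$.  It suffices
to show that $D_N^*\ge1/(4\sqrt{JN})$ with probability at least $u$.  For $N<J$,
this follows from the universal bound $D_N^*\ge1/(2N)$.  For $N\ge J$, divide
$[0,1)$ into $J$ equal intervals, and let $Z(\bx)$ be the diagonal matrix of
their indicators evaluated at $x_1$.  In Lemma~\ref{lem:moment} we have
$\alpha=1$ and $\beta=1/J$, so $\|\G Z\|_2^2$ has mean at least $1/2$ and
variance at most $18/J$.  By Chebyshev's inequality, it is at least $1/4$ with
probability at least $u$.  Since $\|\G Z\|_2^2\le4JN(D_N^*)^2$, the claim
follows.

Now suppose that $d\ge C_0/\delta$.  Take $m=\lfloor d/4\rfloor$ and define $p$
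by \eqref{eq:p}, so that $N\ge m^{p/2}$.  Let $T^0$ be the array $(f(S))$ indexed
by the transversals.  As a matrix, $T^0=\G Z$, where $Z(\bx)$ has the entry
$2^{-|V|}$ at each transversal contained in $V$ and is zero elsewhere.  Thus
$\|Z\|_2\le1$.  The set $V(\bU)$ meets each of the four groups exactly once with
probability at least $e^{-4}$, so $\E\|Z(\bU)\|_2^2\ge(4e)^{-4}$.  The event
$\Omega$ forces $|V(\bU)\cap V(\bU')|\ge p/2$, so $\beta\le(4/m)^{p/2}$.  For
$C_0$ large, Lemma~\ref{lem:moment} and Chebyshev's inequality give
\[
\Prob\bigl[\|T^0\|_2<\tfrac12(4e)^{-2}\bigr]\le\frac Cm\le\frac\delta4,
\qquad
\E\|T^0\|_4^4\le Cm^{-p/2}.
\]

We also have $\E\,\Ea\|A_{T^0}\|_4^4\le C/m$.  For $p=2$ this is the last
estimate.  For $p=4$, fix $y$ and $w$ and write $A_{T^0}=\G Z_{y,w}$.  Then
$\|Z_{y,w}\|_2\le2^{-|V|}|V|^3\le C$, and $\Omega$ forces
$V(\bU)\cap V(\bU')\ne\emptyset$.  The bound follows from \eqref{eq:schatten}
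after averaging over $y$ and $w$.

By three applications of Markov's inequality, the following all hold with
probability at least $u$: $\|T^0\|_2\ge c$; the array $T=T^0/\|T^0\|_2$ satisfies
\eqref{eq:flat} with $K=C/\delta$; and $R\le4/\delta$.  Fix such a realization
of the points, and take $\Theta_\pm$ from Proposition~\ref{prop:fit}.  The
difference $\Phi_\nu(\Theta_+)-\Phi_\nu(\Theta_-)$ vanishes for $\nu<p$ and is at
least $c\sqrt{m\delta}$ for $\nu=p$.  For $\nu>p$, its modulus is at most
$8\delta^{-1}C^\nu\sqrt m$ by Proposition~\ref{prop:coefficients}.  For all
$t>0$ below an absolute constant, \eqref{eq:test} now gives
\[
2\sqrt N\,D_N^*\ge t^p\sqrt m\,\bigl(c\sqrt\delta-Ct/\delta\bigr).
\]
Choosing $t$ to be a small absolute multiple of $\delta^{3/2}$ yields
$\sqrt ND_N^*\ge c\,\delta^{13/2}\sqrt d$.  This proves the first assertion, and
the second follows by taking $u=1/2$.
\end{proof}

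\begin{corollary}[Sample size for the inverse star discrepancy]
\label{cor:inverse}
Let $u\in(0,1)$, $\eta=c_0(u/2)^7$ and $0<\varepsilon<\eta$.  If $N$ four-wise
independent uniform points in $[0,1)^d$ satisfy $D_N^*\le\varepsilon$ with
probability at least $u$, then
\[
N\ge\eta^2d\,\varepsilon^{-2}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $1-u/2$ in place of $u$.  The two events
intersect, so $\eta\min\{1,\sqrt{d/N}\}\le\varepsilon<\eta$.
\end{proof}

For fixed $u$, this matches the sample size in \cite[Corollary~3.3]{Suz26} up to
a constant factor.

\section{Algebraic constructions and three-wise independence}
\label{sec:algebraic}

We recall the construction used in \cite[Section~4]{Suz26}, which goes back to
Joffe~\cite{Jof74}.

\begin{definition}[Polynomial point sets]
\label{def:polynomial}
Take a prime power $q\ge N$, distinct $\xi_1,\ldots,\xi_N\in\F_q$, and a
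bijection $\iota:\F_q\to\{0,\ldots,q-1\}$.  Let $F_1,\ldots,F_d$ be independent
and uniform among the polynomials of degree less than $k$ over $\F_q$.  The
\emph{polynomial point set of order $k$} has coordinates
$X_{n,j}=\iota(F_j(\xi_n))/q$.  We call it \emph{binary} if $q=N=2^L$ and the
binary digits of $\iota(\xi)$ are the coordinates of $\xi$ in a basis of $\F_q$
over $\F_2$.
\end{definition}

\begin{corollary}[Order at least four]
\label{cor:polynomial}
Let $u\in(0,1)$, $\eta=c_0(1-u)^7$ and $N\ge4\eta^{-2}d$.  Every polynomial point
set of order $k\ge4$ satisfies $D_N^*\ge\frac12\eta\sqrt{d/N}$ with probability
at least $u$.
\end{corollary}

\begin{proof}
Move each point independently to a uniform position in its grid cell of side
$1/q$.  By polynomial interpolation, the new points are four-wise independent
and uniform, so Theorem~\ref{thm:main} applies to them.  The counts in anchored
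boxes with corners on the grid are unchanged.  Every anchored box lies between
two such boxes whose volumes differ by at most $d/q$.  Hence the move increases
the discrepancy by at most $d/q\le d/N\le\frac12\eta\sqrt{d/N}$.
\end{proof}

One order lower, the behavior is different.  The following is the classical
averaging argument for digital nets; compare \cite[Chapter~4]{Nie92}.

\begin{proposition}[Order three]
\label{prop:three}
Let $d\ge1$ and $N=2^L$ with $L\ge2$.  There are $N$ three-wise independent
uniform points in $[0,1)^d$ with
\[
\E D_N^*\le\frac{d+(1+L/2)^d}N.
\]
The same bound holds for the binary polynomial point set of order $3$.
\end{proposition}

\begin{proof}
Index the points by $\F_2^L$.  Let every binary digit of every coordinate be a
uniformly random affine function of the index, with all these functions
independent.  Any three distinct vectors over $\F_2$ are affinely independent, so
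the points are three-wise independent and uniform.

Consider a nonconstant Walsh function depending on the first $L$ digits of each
coordinate.  On the points it equals $(-1)^\phi$, where $\phi$ is an affine
function of the index with uniformly distributed linear part.  The same is true
for the binary polynomial point set of order $3$, because $\xi\mapsto\xi^2$ is
additive and the coefficients of $\xi$ are uniform.  In both cases, the average
of the Walsh function over the points has modulus one with probability $1/N$ and
vanishes otherwise.

For $z\in[0,1]\cap N^{-1}\mathbb Z$, the Walsh expansion of $\ind_{[0,z)}$
involves only the first $L$ digits.  Its coefficients with index in
$[2^{a-1},2^a)$ have modulus at most $2^{-a}$, and its constant coefficient is at
most $1$.  These bounds do not depend on $z$ and sum to $1+L/2$.  The largest
local discrepancy over the grid corners thus has expectation at most
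$(1+L/2)^d/N$.  Passing to arbitrary corners adds at most $d/N$.
\end{proof}

For fixed $d$, this bound is $o(N^{-1/2})$.  Neither Theorem~\ref{thm:main} nor
Corollary~\ref{cor:polynomial} therefore extends to order three.

\begin{remark}
\label{rem:parity}
Theorem~\ref{thm:main} depends on the structure of boxes and not only on their
number.  For $S\subseteq\{1,\ldots,d\}$, consider the set of points whose leading
binary digits in the coordinates of $S$ have even sum.  For independent points
and $N$ large in terms of $d$, the largest deviation over these $2^d$ sets has
order $\sqrt{d/N}$, by the central limit theorem.

Now take the binary polynomial point set of order $4$, and move its points
within their cells as above, which preserves the leading digits.  With
probability at least $1-2^d/N$, each nonempty sum $\sum_{j\in S}F_j$ has degree
three.  Weil's bound \cite[Theorem~5.38]{LN97} then bounds the corresponding
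character sums by $2\sqrt N$, so all the deviations are at most $N^{-1/2}$.  For
this class, four-wise independence does not force the factor $\sqrt d$.
\end{remark}

\section*{Declaration of generative AI use}
The arguments and text of this paper were produced by an AI system.  They have
not been independently refereed.

\end{document}
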